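# The Number of Long Steps on Multi-Parameter Surfaces of Analytic Centers in Linear Programming

Claude

*Autonomous unpublished manuscript*

We bound the number of straight steps needed to solve a linear program with $m$ inequalities and $n$ variables near the best $k$-parameter surface of analytic centers, $k\ge3$. In the worst case, the parameters act as if $m$ were divided by $k$. In wide neighbourhoods the number is $(2m/(kd))^{\Theta(d)}$ up to a factor $kn$, where $d=\min\{n-k,\lfloor m/k\rfloor\}$, provided that $d\ge64$ and $m\ge8(n+k^2)$. In the narrow neighbourhood of the logarithmic barrier, reaching accuracy $\varepsilon$ from the analytic center takes $\Theta(\sqrt{m/k}\,\ln(1/\varepsilon))$ steps in the worst case over all $n$, repeated inequalities being allowed, provided that $m\ge Ck^2$ and $Ck\ln m\le\ln(1/\varepsilon)\le\sqrt{mk}$. The lower bounds hold even if the surface is chosen with knowledge of the solution. The upper bounds use this knowledge, so they are existence results rather than algorithms.

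Key words: Linear programming, interior point methods, surfaces of analytic centers, long steps, self-concordant barriers, straight line complexity

## 1 Introduction

Our subject is the linear program

$$\textit{minimize}\ \ c^Tx\ \ \textit{s.t.}\quad x\in G=\{x\in\mathbf R^n\mid s_i(x)\equiv b_i-a_i^Tx\ge0,\ i=1,...,m\},\tag{1}$$

where $c\ne0$, $G$ is bounded, and some point satisfies all the inequalities strictly. An interior point method picks a barrier $F$ for $G$, usually the logarithmic barrier

$$F(x)=-\sum_{i=1}^m\ln s_i(x),\tag{2}$$

and makes straight steps near the central path, on which $F'(x)$ is a negative multiple of $c$. Nesterov and Nemirovski (1998) proposed to give the method more room. They add auxiliary vectors $c_2,...,c_k$ to $c_1=c$ and let the method travel near the *surface of analytic centers*

$$\mathcal S_k(c_1,...,c_k)=\Big\{x\in\operatorname{int}G\ \Big|\ -F'(x)=\sum_{j=1}^k\lambda_jc_j\ \text{for some}\ \lambda>0\Big\}.\tag{3}$$

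The two-phase and big-$M$ schemes are particular routes on such surfaces, and one may hope that more direct routes, combined with long steps, are faster. The complexity bound of that paper, however, has the same order $\sqrt m\ln(1/\varepsilon)$ as the bound of Renegar (1988) for the path. We ask how much a surface can save with the best auxiliary vectors, the best route and the longest steps.

For the path, the worst case is well understood. Deza, Nematollahi and Terlaky (2008) used repeated inequalities to force $\sqrt m$ steps, up to logarithmic factors. Allamigeon, Benchimol, Gaubert and Joswig (2018) showed that exponentially many steps may be needed at high accuracy, even in a wide neighbourhood. Allamigeon, Gaubert and Vandame (2022) extended this to all self-concordant barriers. Allamigeon, Dadush, Loho, Natura and Végh (2022) named the least number of steps the straight line complexity, and bounded it by a polynomial times the number of bases. These lower bounds do not cover a method that may leave the path in directions of its own choice. The closest results of that kind concern the simplex method: Black (2024) and Black and Xue (2026) construct programs on which the shadow vertex rule is exponential for every choice of its one auxiliary objective.

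We obtain two pairs of bounds for the best $k$-parameter surface, $k\ge3$.

*Wide neighbourhoods.* Let $k<n$, and put

$$d=\min\{n-k,\lfloor m/k\rfloor\},\qquad\Phi=\frac{2m}{kd}\ \ (\ge2).\tag{4}$$

For every problem, starting point and accuracy, some surface admits a route with at most $kn\,\Phi^{36d}$ steps. If $m\ge8(n+k^2)$, there are problems on which every surface requires $\Phi^{\lfloor d/64\rfloor}$ steps. This lower bound covers all self-concordant barriers whose parameter is below an arbitrary bound fixed in advance. For instance, with $4n^2$ inequalities even $n/2$ parameters leave $2^{\Omega(n)}$ steps.

*Narrow neighbourhoods of the barrier (2).* Starting from the analytic center, some surface admits a route with $O(\sqrt{m/k}\,(k+\ln(m/\varepsilon)))$ steps. If $m\ge Ck^2$ and $Ck\ln m\le\ln(1/\varepsilon)\le\sqrt{mk}$, where $C$ is an absolute constant, there are problems with repeated inequalities on which no surface does better by more than a constant factor. For smaller $\varepsilon$ we prove a slightly weaker lower bound.

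Thus surfaces do contain shorter routes than the path, but a fixed number of parameters gains only a constant factor in the narrow bound and in the exponent of the wide one. Our short routes are built from an optimal solution, and we do not claim that they can be found efficiently.

Section 2 defines the neighbourhoods and routes. Section 3 proves both upper bounds with one surface. We cut the segment from the starting point to the solution into about $k$ legs, on each of which only $O(m/k)$ slacks change their behaviour, and pass the surface through the cuts. The treatment of a single leg in the wide neighbourhood adapts the polarization and maximal slack arguments of Allamigeon, Dadush, Loho, Natura and Végh (2022).

Section 4 constructs the hard polytopes. They contain $2k$ copies of one obstacle, placed at different levels of the objective in such a way that $k-1$ auxiliary vectors cannot deal with all of them. The obstacle is a monotone system in the style of Allamigeon et al. (2018). It uses the folding idea of Ben-Tal and Nemirovski (2001), with many folds per level as in Amenta and Ziegler (1999). The copies are positioned by a subspace design of Guruswami and Kopparty (2016). Section 5 derives the lower bounds, and Section 6 gives examples.

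## 2 Surfaces, neighbourhoods and routes: preliminaries

Unless stated otherwise, $F$ is the barrier (2). We write $c^*$ for the optimal value and $V=\max_Gc^Tx-c^*$. An *$\varepsilon$-solution*, $0<\varepsilon<1$, is a point $x\in G$ with $c^Tx-c^*\le\varepsilon V$.

### 2.1 Surfaces and fibers

For a linear subspace $L\subset\mathbf R^n$ containing $c$, put

$$\mathcal S(L)=\{x\in\operatorname{int}G\mid F'(x)\in L\},\qquad G_L(x)=G\cap(x+L^\perp).$$

We call $G_L(x)$ the *fiber* of $x$. The surface $\mathcal S(L)$ consists of the minimizers of $F$ on the fibers. If $L$ is spanned by $c_1,...,c_k$, then $\mathcal S(L)$ contains the surface (3) and equals $\mathcal S_{k+1}(c_1,...,c_k,-\sum_jc_j)$. We therefore work with subspaces and regard $\dim L$ as the number of parameters.

Since $F'(z)=\sum_ia_i/s_i(z)$,

$$z\in\mathcal S(L)\ \Rightarrow\ \text{the function}\ \ x\mapsto\sum_i\frac{s_i(x)}{s_i(z)}\ \ \text{is constant on every fiber.}\tag{5}$$

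### 2.2 Two neighbourhoods

**Definition 2.1** For $\kappa\ge0$ and $\Lambda\ge1$, the *narrow* and the *wide* neighbourhood of the surface are

$$\mathcal N(L,\kappa)=\{x\in\operatorname{int}G\mid F(x)\le\min_{G_L(x)}F+\kappa\},$$

$$\mathcal W(L,\Lambda)=\{x\in\operatorname{int}G\mid s_i(y)\le\Lambda s_i(x)\ \text{for all}\ y\in G_L(x)\ \text{and all}\ i\}.$$

Nesterov and Nemirovski (1998) call a pair $(t,x)$ $\kappa$-good if $x$ minimizes $F_t(x)=F(x)-\vartheta\sum_j\ln(t_j-c_j^Tx)$ up to an error $\kappa$, where $\vartheta$ is the parameter of $F$. The added terms are constant on fibers, so such an $x$ lies in $\mathcal N(L,\kappa)$.

By (5), $\mathcal S(L)\subset\mathcal W(L,m)$. If $x\in\mathcal W(L,\Lambda)$ and $z$ is the point of $\mathcal S(L)$ in its fiber, then $s_i(z)/\Lambda\le s_i(x)\le ms_i(z)$. So $\mathcal W$ is a wide neighbourhood in the usual multiplicative sense. It involves no barrier, and it accommodates all of them.

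**Lemma 2.1** *If $\mathcal N(L,\kappa)$ is defined by an arbitrary $\vartheta$-self-concordant barrier for $G$, then $\mathcal N(L,\kappa)\subset\mathcal W(L,2(\vartheta+1)e^{\kappa+1})$.*

**Proof.** Let $x\in\mathcal N(L,\kappa)$ and $y\in G_L(x)$, $y\ne x$. Parameterize the chord of $G$ through these points by $r\in[0,1]$, so that the parameter $r_x$ of $x$ is smaller than that of $y$. The slacks are affine and nonnegative on the chord, so $s_i(y)\le s_i(x)/r_x$.

Let $\phi$ be the barrier restricted to the chord and $r_*$ its minimizer. We have $\phi''(r)\ge r^{-2}$ and $\phi'(r)(1-r)\le\vartheta$ (Nesterov and Nemirovski (1994), Theorem 2.1.1 and Proposition 2.3.2). If $r_*<1/2$, the first inequality gives $\phi'(2r_*)\ge1/(2r_*)$, and the second then gives $1/r_*\le2(\vartheta+1)$. This bound also holds if $r_*\ge1/2$. Finally, if $r_x<r_*$, then

$$\kappa\ge\phi(r_x)-\phi(r_*)=\int_{r_x}^{r_*}(r-r_x)\phi''(r)\,dr\ge\ln(r_*/r_x)-1.\qquad\blacksquare$$

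We shall certify membership in $\mathcal N$ by the dual bound of Nesterov and Nemirovski (1998), Lemma 3.1, in the following form.

**Lemma 2.2** *If $x\in\operatorname{int}G$ and positive numbers $y_i$ satisfy $\sum_iy_ia_i\in L$, then*

$$F(x)-\min_{G_L(x)}F\le\sum_i\big[y_is_i(x)-1-\ln(y_is_i(x))\big].$$

**Proof.** Sum the inequalities $-\ln s_i\ge1+\ln y_i-y_is_i$, and note that $\sum_iy_is_i$ is constant on the fiber. ∎

### 2.3 Routes

**Definition 2.2** A *route* in a neighbourhood is a polygonal line contained in it. Its segments are called *steps*.

The direction and length of a step are otherwise unrestricted. Lower bounds for routes thus apply to every strategy and every stepsize rule that keeps whole steps in the neighbourhood. They also apply when auxiliary vectors are chosen during the run, with $L$ the span of all the vectors used.

## 3 A surface with short routes

### 3.1 Construction

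Fix $\widehat x\in\operatorname{int}G$, an accuracy $\varepsilon$, an optimal solution $x^*$ and an integer $k$ with $3\le k\le n$. Let $\Gamma=[G:\widehat x]\ge1$ be the asymmetry coefficient, the least number such that $\widehat x+(\widehat x-y)/\Gamma\in G$ for all $y\in G$. Put

$$x'=\widehat x+\frac{\widehat x-x^*}{\Gamma},\qquad x(\tau)=\frac{x^*+\tau x'}{1+\tau},\quad\tau>0.$$

The points $x(\tau)$ are interior, $x(\Gamma)=\widehat x$, and $x(\varepsilon)$ is an $\varepsilon$-solution. With $\alpha_i=s_i(x^*)$ and $\beta_i=s_i(x')$,

$$(1+\tau)s_i(x(\tau))=\alpha_i+\tau\beta_i.\tag{6}$$

The dominant term on the right changes at $\tau=\gamma_i\equiv\alpha_i/\beta_i\in[0,\infty]$.

Let $\mu=\lfloor m/(k-2)\rfloor\le3m/k$. Sort the $\gamma_i$ lying in $(\varepsilon,\Gamma)$ and select every $(\mu+1)$-st of them. This selects at most $k-3$ values. Together with the endpoints they give nodes

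$$\varepsilon=\tau_0<\tau_1<...<\tau_J=\Gamma,\qquad J\le k-2.$$

We call $[\tau_{j-1},\tau_j]$ a *leg*, and we call an index $i$ *transient* on it if $\tau_{j-1}<\gamma_i<\tau_j$. Each leg has at most $\mu$ transient indices.

Throughout this section, $L$ is a $k$-dimensional subspace containing the vectors

$$c,\ F'(x(\tau_0)),\ ...,\ F'(x(\tau_J)).\tag{7}$$

Thus $\mathcal S(L)$ passes through all the points $x(\tau_j)$, including $\widehat x$.

### 3.2 Routes in the narrow neighbourhood

**Theorem 3.1** *For $3\le k\le n$ and $L$ as in (7), there is a route in $\mathcal N(L,1)$ from $\widehat x$ to an $\varepsilon$-solution with at most*

$$11\sqrt{\frac mk}\left(k+\ln\frac{[G:\widehat x]}{\varepsilon}\right)$$

*steps.*

**Proof.** $1^0$. Put $\ell=\ln(\Gamma/\varepsilon)$ and $\lambda=\ln\tau$; dots denote derivatives in $\lambda$. Let $z(\lambda)$ minimize $F$ on the fiber of $x(\tau)$. This is a smooth curve on $\mathcal S(L)$, and it coincides with $x(\tau)$ at the nodes. By (6),

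$$\sigma_i\equiv(1+\tau)s_i(z(\lambda))=\alpha_i+\tau\beta_i-a_i^T\xi(\lambda),\qquad\xi(\lambda)\in L^\perp.$$

Put $u_i=\dot\sigma_i/\sigma_i$ and $U=\sum_iu_i$. The vector $\sum_ia_i/\sigma_i$ lies in $L$, so it is orthogonal to $\dot\xi$ and $\ddot\xi$. Hence

$$U=\sum_i\frac{\tau\beta_i}{\sigma_i}=\sum_i\frac{\ddot\sigma_i}{\sigma_i},\qquad\dot U=U-|u|_2^2.\tag{8}$$

At the nodes $\xi=0$, and therefore $0\le U\le m$.

$2^0$. On the $j$-th leg let $\chi\in\{0,1\}^m$ be the indicator of $\{i\mid\gamma_i\le\tau_{j-1}\}$. By (8),

$$|u-\chi|_2^2=-\dot U+\sum_{\chi_i=0}u_i+\sum_{\chi_i=1}(1-u_i).$$

The integral of $u_i$ over a leg depends only on the values of $\sigma_i$ at its ends. When integrating, we may therefore replace $u_i$ by $\tau/(\tau+\gamma_i)$. After this replacement a transient index contributes at most $1$ to the integrand. Any other index contributes at most $\min\{\tau/\gamma_i,\gamma_i/\tau\}$, whose integral over all $\lambda\in\mathbf R$ is at most $2$. The integrals of $-\dot U$ add up to at most $m$. Summing over the legs and applying the Cauchy–Schwarz inequality, we get

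$$\int|u-\chi|_2^2\,d\lambda\le\mu\ell+3m,\qquad\int|u-\chi|_2\,d\lambda\le\sqrt{\frac{3m}k}\,(k+\ell).\tag{9}$$

Cut each leg into as few intervals as possible on which $\int(1+|u-\chi|_2)\,d\lambda\le1/4$. By (9), their total number is at most

$$k+4\ell+4\sqrt{3m/k}\,(k+\ell)\le11\sqrt{m/k}\,(k+\ell).$$

It remains to show that the chord of $z(\cdot)$ over each such interval lies in $\mathcal N(L,1)$.

$3^0$. Let the interval have length $\ln\rho$, and let $\sigma_i$ and $r_i\sigma_i$ be the scaled slacks at its left and right ends. Put $\delta_i=|\ln r_i-\chi_i\ln\rho|$. Then $\ln\rho+|\delta|_2\le1/4$, so $\rho$ and all $r_i$ lie in $[e^{-1/4},e^{1/4}]$.

A point $x$ of the chord has slacks $s_i(x)=\omega\sigma_i(1-t+tr_i)$ for some $\omega>0$ and $t\in[0,1]$. Take

$$y_i=\frac{1-t+t\rho/r_i}{\omega\sigma_i(1-t+t\rho)}.$$

Then $\sum_iy_ia_i$ is a combination of the gradients of $F$ at the ends of the chord, so it lies in $L$. Moreover,

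$$y_is_i(x)-1=\frac{t(1-t)}{1-t+t\rho}\cdot\frac{(r_i-1)(r_i-\rho)}{r_i}.$$

One of the numbers $|r_i-1|$, $|r_i-\rho|$ is at most $e^{1/4}\delta_i$, and the other is at most $1$. Thus $|y_is_i(x)-1|\le\delta_i$. Since $v-\ln(1+v)\le v^2$ for $|v|\le1/2$, Lemma 2.2 bounds the proximity of $x$ by $|\delta|_2^2<1$. ∎

### 3.3 Routes in the wide neighbourhood

The next bound depends neither on the accuracy nor on the numerical data.

**Theorem 3.2** *For $3\le k<n$ and $L$ as in (7), there is a route in $\mathcal W(L,8m^3)$ from $\widehat x$ to an $\varepsilon$-solution with at most $kn\,\Phi^{36d}$ steps, where $d$ and $\Phi$ are given by (4).*

**Proof.** On each leg we replace the non-transient inequalities by a box of small dimension, and then count vertices.

$1^0$. Fix a leg. Put $x_0=x(\tau_{j-1})$, $x_1=x(\tau_j)$, $x_t=(1-t)x_0+tx_1$ and $r_i=s_i(x_1)/s_i(x_0)$. The functions $\phi_\nu(t)=\max_is_i(x_t)/s_i(x_\nu)$, $\nu=0,1$, are positive and affine on $[0,1]$:

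$$\phi_0(t)=1-t+t\max_ir_i,\qquad\phi_1(t)=t+(1-t)/\min_ir_i.$$

By (6), up to a common factor the $r_i$ are the ratios $(\alpha_i+\tau_j\beta_i)/(\alpha_i+\tau_{j-1}\beta_i)\in[1,\tau_j/\tau_{j-1}]$. Such a ratio is at least $\tau_j/(2\tau_{j-1})$ if $\gamma_i\le\tau_{j-1}$, and at most $2$ if $\gamma_i\ge\tau_j$. So for each non-transient $i$ there is a $\nu\in\{0,1\}$ such that $s_i(x_t)\ge\frac12\phi_\nu(t)s_i(x_\nu)$ for all $t\in[0,1]$.

For $y\in L^\perp$ put

$$|y|_{(\nu)}^2=\sum_i\frac{(a_i^Ty)^2}{s_i^2(x_\nu)},\qquad\|y\|_t=\max_{\nu=0,1}\frac{|y|_{(\nu)}}{\phi_\nu(t)}.$$

The preceding observation gives

$$|a_i^Ty|\le2\|y\|_t\,s_i(x_t)\quad\text{for non-transient }i.\tag{10}$$

If $x_t+y\in G$, then $|a_i^Ty|\le s_i(x_t)+s_i(x_t+y)$. Dividing by $s_i(x_\nu)$, summing over $i$ and using (5) with $z=x_\nu$, we obtain

$$x_t+y\in G_L(x_t)\ \Rightarrow\ \|y\|_t\le2m.\tag{11}$$

$2^0$. Choose a basis of $L^\perp$ that is orthogonal for both Euclidean norms $|\cdot|_{(\nu)}$. For a basis vector, the index $\nu$ attaining the maximum in $\|\cdot\|_t$ switches at most once as $t$ varies. Hence $[0,1]$ splits into at most $n-k+1$ intervals without switches. Fix one of them, $I$, and let $Y_\nu$ be spanned by the basis vectors with maximizing index $\nu$, ties being assigned to $\nu=0$. For $y=y^0+y^1$ with $y^\nu\in Y_\nu$, and for $t\in I$,

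$$\max_\nu\frac{|y^\nu|_{(\nu)}^2}{\phi_\nu^2(t)}\le\|y\|_t^2\le\sum_\nu\frac{|y^\nu|_{(\nu)}^2}{\phi_\nu^2(t)}.\tag{12}$$

Let $Z_\nu$ be the $|\cdot|_{(\nu)}$-orthogonal complement, in $Y_\nu$, of the common kernel of the transient forms $a_i^Ty$. Then $Z=Z_0\oplus Z_1$ has dimension $D\le\min\{n-k,2\mu\}$. The two orthogonal projections define a map $P:L^\perp\to Z$ that preserves the transient forms.

Take a $|\cdot|_{(\nu)}$-orthonormal basis in each $Z_\nu$. Let $B_t\subset Z$ be the box in which the coordinates from $Z_\nu$ are at most $\phi_\nu(t)/(4\sqrt n)$ in absolute value. Consider the polytope

$$Q=\{(t,y)\mid t\in I,\ y\in B_t,\ s_i(x_t+y)\ge0\ \text{for transient}\ i\}.$$

It has at most $\binom{\mu+2D+2}{D+1}$ vertices, and its slices $Q_t$, $t\in I$, contain $0$.

$3^0$. Let $y\in Q_t$. By (12), $\|y\|_t\le1/4$. By (10) and (11), a non-transient slack is at least $s_i(x_t)/2$ at $x_t+y$, and at most $(1+4m)s_i(x_t)$ on the whole fiber.

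For a transient $i$ put $f_i(t)=\max_{y\in Q_t}s_i(x_t+y)>0$. If $x_t+y\in G_L(x_t)$, then $y'=Py/(8m\sqrt n)$ lies in $B_t$, by (11) and (12). The transient slacks at $x_t+y'$ are convex combinations of those at $x_t$ and at $x_t+y$. Thus $y'\in Q_t$ and

$$s_i(x_t+y)\le8m\sqrt n\,f_i(t).$$

For each $t$ that is the first coordinate of a vertex of $Q$, let $y(t)\in Q_t$ be the average of maximizers defining the $f_i(t)$, or $0$ if there are no transient indices. Then $s_i(x_t+y(t))\ge f_i(t)/m$. Between consecutive such values of $t$ every $f_i$ is affine, because its graph is the upper boundary of a planar image of $Q$. The inequality therefore survives linear interpolation of $y(\cdot)$. Consequently $x_t+y(t)$, $t\in I$, is a route in $\mathcal W(L,8m^3)$.

$4^0$. The intersection of $\mathcal W(L,8m^3)$ with a fiber is convex. So one more step per interval joins these routes to one another and to $\widehat x$. The resulting route ends in the fiber of $x(\varepsilon)$, which consists of $\varepsilon$-solutions since $c\in L$.

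There are at most $kn$ intervals in all. Also $D+1\le12d$ and $\mu\le\frac32\Phi d$, so each interval contributes at most

$$\binom{\mu+24d}{12d}\le\left(\frac{e\,(\frac32\Phi+24)}{12}\right)^{12d}\le\Phi^{36d}$$

steps. ∎

## 4 Polytopes that resist all auxiliary vectors

### 4.1 Monotone systems

For $\zeta>0$ consider the linear form $\langle u,v\rangle_\zeta=u/\zeta+\zeta v$. For positive $u,v$,

$$\langle u,v\rangle_\zeta=2\sqrt{uv}\,\cosh\big(\tfrac12\ln(u/v)-\ln\zeta\big).\tag{13}$$

A *monotone system* has two inputs $u_0,v_0$ and variables $w_1,...,w_D$. Each variable is subject to $w_i\ge0$ and to at least one upper bound $w_i\le\langle u,v\rangle_\zeta$, where $u,v$ are inputs or earlier variables. Given $H\ge2$, we feed the system with

$$u_0=1+H\eta,\qquad v_0=H+\eta,\qquad\eta\ge0,$$

and denote its solution set by $E(\eta)$. Both inputs lie between $1+\eta$ and $H(1+\eta)$. By (13),

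$$[1+\eta,\,2(1+\eta)]^D\subset E(\eta).\tag{14}$$

Setting each variable in turn to its least upper bound gives a solution $\overline w(\eta)$ that dominates all others coordinatewise. This solution is monotone and homogeneous in the inputs. Hence

$$\mathbf 1^T\overline w(\eta)\le B(1+\eta),\tag{15}$$

where $\mathbf 1$ is the vector of ones and $B$ is the value of $\mathbf 1^T\overline w$ for the inputs $(H,H)$.

### 4.2 Stages

Let $\Pi_1,...,\Pi_{2k}:\mathbf R^N\to\mathbf R^D$ be linear maps with $|\Pi_jz|_\infty\le|z|_\infty$, and let $K\ge1$. We call an index $j$ *free* for a subspace $Y\subset\mathbf R^N$ if for every $\omega\in\mathbf R^D$ there is a $\xi\in Y$ with

$$\Pi_j\xi=\omega,\qquad|\xi|_\infty\le K|\omega|_1.\tag{16}$$

**Lemma 4.1** (i) *If $N=k-1+2D$, the maps and $K$ can be chosen so that every subspace of codimension at most $k-1$ has a free index.*

(ii) *If $N=2kD$, $K=1$ and $\Pi_j$ selects the $j$-th block of $D$ coordinates, then every such subspace has at least $k$ free indices.*

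The proof is deferred to Section 7.

We now define a polytope in the variables $x=(h,z)\in\mathbf R\times\mathbf R^N$, with objective $c^Tx=h$. For a large $T$ and $j=1,...,2k$, introduce the affine functions

$$\eta_j=T^{2j}h,\qquad z^j=T^jz,\qquad w^j=\Pi_jz^j+\tfrac32(1+\eta_j)\mathbf 1.$$

The polytope $G$ is given by $0\le h\le1$ and by $2k$ *stages* of linear inequalities:

$$w^j\in E(\eta_j),\tag{17}$$

$$|z^j|_\infty\le1+\eta_j+K\,\mathbf 1^Tw^j.\tag{18}$$

The box (18) grows with $w^j$. A point can therefore increase $w^j$ and use the extra room to keep the auxiliary linear forms unchanged.

By (14), stage $j$ is satisfied whenever $h\ge0$ and $|z^j|_\infty\le(1+\eta_j)/2$. All inequalities are strict at $(h,0)$ for $0<h<1$. By (15) and (18), $G$ is bounded. Clearly $c^*=0$ and $V=1$. With $m$ an upper bound on the number of inequalities, we require

$$T\ge8mH^2(1+KB).\tag{19}$$

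The *$j$-th window* is the range of $h$ in which $1/H\le\eta_j\le H$. The windows are disjoint and lie in $[T^{-4k-1},T^{-1}]$.

**Lemma 4.2** *Let $j$ be free for $Y$, and let $x=(h,z)\in G$ have $h$ in the $j$-th window. Then there is a point $x^+\in G\cap(x+\{0\}\times Y)$ with the following properties:*

(i) *$w^j=\overline w(\eta_j)$ at $x^+$;*

(ii) *no inequality (18) of stage $j$ has a smaller slack at $x^+$ than at $x$;*

(iii) *every inequality of every other stage keeps at $x^+$ at least the fraction $1-1/m$ of its slack at $x$.*

**Proof.** Apply (16) to $\omega=\overline w(\eta_j)-w^j\ge0$, and put $x^+=(h,z+T^{-j}\xi)$. This gives (i). The vector $z^j$ moves by $\xi$, while the right hand side of (18) grows by $K|\omega|_1\ge|\xi|_\infty$. This gives (ii).

Both points thus satisfy stage $j$. By (15), both have $|z^j|_\infty\le2H(1+KB)$. For $i\ne j$ it follows from (19) that, at both points,

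$$\frac{|z^i|_\infty}{1+\eta_i}=\frac{T^{i-j}|z^j|_\infty}{1+T^{2(i-j)}\eta_j}\le\frac HT\,|z^j|_\infty\le\frac1{4m}.$$

For fixed $h$, a slack of stage $i$ is an affine function of $z^i$ that is nonnegative on the cube $|z^i|_\infty\le(1+\eta_i)/2$. Its values at $x$ and $x^+$ therefore lie between $1-\frac1{2m}$ and $1+\frac1{2m}$ times its value at the center of the cube. This proves (iii) and shows that $x^+\in G$. ∎

### 4.3 The folding system

Fix $p\ge1$, an even $q\ge2$ and a number $\theta_p\ge4$. Put $\theta_{i-1}=2\theta_i^q$ for $i=p,...,1$, and let $H=\theta_0$. The *folding system* has nonnegative variables $u_1,v_1,...,u_p,v_p$ and, for each $i$, the $q+1$ upper bounds

$$u_i\le\langle u_{i-1},v_{i-1}\rangle_{\theta_i^l}\ \ (l\ \text{even}),\qquad v_i\le\langle u_{i-1},v_{i-1}\rangle_{\theta_i^l}\ \ (l\ \text{odd}),\qquad|l|\le q/2.\tag{20}$$

Let $\rho_i(\eta)=\overline u_i(\eta)/\overline v_i(\eta)$, with $\rho_0=u_0/v_0$. A *sweep of level $i$* is a closed interval in $[1/H,H]$ that $\rho_i$ maps onto $[2/\theta_i,\theta_i/2]$, taking its two ends to the two ends.

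**Lemma 4.3** *There are $q^p$ sweeps of level $p$ with disjoint interiors.*

**Proof.** The function $\rho_0$ increases from $\rho_0(1/H)<2/H$ to $\rho_0(H)>H/2$, which gives one sweep of level $0$.

In a sweep of level $i-1$, the continuous function $\rho_{i-1}$ passes between $\theta_i^{-q}$ and $\theta_i^q$. So it takes the values $\theta_i^{2l}$, $|l|\le q/2$, at $q+1$ points ordered monotonically in $l$. At such a point, by (13), one of $\overline u_i,\overline v_i$ equals $2\sqrt{\overline u_{i-1}\overline v_{i-1}}$ and the other equals $(\theta_i+\theta_i^{-1})\sqrt{\overline u_{i-1}\overline v_{i-1}}$. Specifically, $\rho_i<2/\theta_i$ for even $l$ and $\rho_i>\theta_i/2$ for odd $l$. Each of the $q$ gaps between these points thus contains a sweep of level $i$. ∎

## 5 Lower bounds for all surfaces

### 5.1 Wide neighbourhoods

**Theorem 5.1** *Let $1\le k<n$, $m\ge8(n+k^2)$ and $\Lambda\ge1$, and let $d,\Phi$ be given by (4). There are a problem (1) in $\mathbf R^n$ with at most $m$ inequalities and an $\varepsilon>0$ with the following property. For every subspace $L\ni c$ of dimension at most $k$, every route in $\mathcal W(L,\Lambda)$ from a point with $c^Tx-c^*\ge V/\Lambda$ to an $\varepsilon$-solution has at least $\Phi^{\lfloor d/64\rfloor}$ steps.*

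For $\Lambda\ge m$, the condition on the starting point holds at the analytic center of $G$.

**Proof.** $1^0$. Put $p=\lfloor d/64\rfloor$. The claim is trivial for $p=0$, so let $p\ge1$. Let $q$ be the least even integer that is at least $\Phi$. Take the folding system with $\theta_p=4\Lambda$. Use the maps of Lemma 4.1(i) with $D=2p$ and $N=k-1+4p$, and choose $T\ge\Lambda$ satisfying (19). Put $\varepsilon=T^{-4k-1}$.

The polytope of Section 4.2 has dimension $k+4p\le n$. We bring the dimension to $n$ by taking its product with a unit cube. The number of inequalities is at most

$$2n+4k^2+2kp(q+11)\le\frac m2+15kp\,\Phi\le m.$$

$2^0$. Given $L$, let $Y=\{\xi\in\mathbf R^N\mid(0,\xi,0)\in L^\perp\}$. The projection of $L$ onto the $z$-coordinates annihilates $c$, so $Y$ has codimension at most $k-1$. Let $j$ be a free index.

Consider $x\in\mathcal W(L,\Lambda)$ with $h$ in the $j$-th window. The point $x^+$ of Lemma 4.2, with the cube coordinates unchanged, lies in the fiber of $x$. The coordinates of $w^j$ are among the slacks of $G$, so

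$$\overline w(\eta_j)/\Lambda\le w^j\le\overline w(\eta_j).$$

Thus the coordinates $u_p,v_p$ of $w^j$ satisfy $\rho_p/\Lambda\le u_p/v_p\le\Lambda\rho_p$. Since $\theta_p/2=2\Lambda$, the affine function $u_p-v_p$ of $x$ is positive when $\eta_j$ is at one end of a sweep of level $p$, and negative when it is at the other.

$3^0$. A route as in the theorem descends through the whole window. For each of the $q^p$ sweeps, consider the part of the route between its first visits to the two ends of the sweep. These parts do not overlap. Inside each of them $u_p-v_p$ has a first zero, which is preceded by nonzero values. Assign this zero to the step along which it is reached. On that step $u_p-v_p$ is affine and not identically zero, so no step is assigned two zeros. Hence there are at least $q^p\ge\Phi^p$ steps. ∎

**Remark 5.1** The same count shows that a continuous curve made of polynomial arcs of degree at most $\nu$ needs at least $\Phi^{\lfloor d/64\rfloor}/\nu$ arcs. Higher order predictors therefore do not remove the exponential bound.

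### 5.2 Narrow neighbourhoods

**Theorem 5.2** *There is an absolute constant $C$ with the following property. Let $k\ge1$ and $\kappa\ge1$, put*

$$\ell=\ln(1/\varepsilon),\qquad p=\big\lceil\log_2\big(1+\ell/\sqrt{mk}\big)\big\rceil,$$

*and assume that $\ell\ge Ck\ln m$ and $m\ge Ck(kp+\kappa)$. Then there is a problem (1) in dimension $2k(2p+1)+1$ with at most $m$ inequalities, some of them repeated, such that the following holds for its logarithmic barrier. For every subspace $L\ni c$ of dimension at most $k$, every route in $\mathcal N(L,\kappa)$ from a point with $c^Tx-c^*\ge V/m$ to an $\varepsilon$-solution has at least*

$$\frac1C\sqrt{\frac m{k(\kappa+p)}}\ \ln\frac1\varepsilon$$

*steps.*

Here $p=1$ when $\ln(1/\varepsilon)\le\sqrt{mk}$, and $p=O(\ln m)$ when $\ln(1/\varepsilon)$ is polynomial in $m$.

**Proof.** $1^0$. *The problem.* Put

$$R=\Big\lfloor\frac m{4k}\Big\rfloor,\qquad\delta=R^{-1/2},\qquad A=\frac{\ell}{80k2^p},\qquad\varrho=\frac{312(\kappa+p)}R.$$

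The definition of $p$ gives $\min\{\ell/k,\sqrt{m/k}\}/320\le A\le\sqrt{m/k}/80$. For large $C$ we thus have $A\ge2$ and $\delta^2\le\varrho\le1/64$.

Take the folding system with $q=2$ and $\theta_p=2e^A$. Append one variable $y$, subject to $R$ copies of the inequality $y\ge0$ and to

$$y\le\langle u_p,v_p\rangle_{\exp(l\delta)}\qquad\text{for all integers }l\text{ with }|l|\delta\le A.\tag{21}$$

Use the maps of Lemma 4.1(ii), with $D=2p+1$ and $K=1$. The number of inequalities is at most

$$2+2k\big(4kD+5p+R+2A\sqrt R+1\big)\le38k^2p+\frac m2+\frac m{40}\le m.$$

Since $2\theta_{i-1}=(2\theta_i)^2$, we have $\ln H\le2^{p+1}A$ and $\prod_{i=1}^p2\theta_i\le H$. Level $i$ increases the largest variable by a factor of at most $2\theta_i$, so $B\le(2p+2)H^2$. Hence $T=8m^2H^4$ satisfies (19), and

$$(4k+1)\ln T\le40k2^pA+5k\ln(8m^2)\le\ell.$$

Every route in the theorem therefore descends through all the windows.

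Since $c\in L$, we have $L^\perp=\{0\}\times Y$ with $Y$ of codimension at most $k-1$. By Lemmas 4.1(ii) and 4.3, the windows of the free indices contain $k2^p$ non-overlapping ranges of $h$ that correspond to sweeps of level $p$. We fix one of them and use $u_p,v_p,y$ for the coordinates of the corresponding $w^j$. Put

$$g=2\sqrt{u_pv_p},\qquad\psi=\tfrac12\ln(u_p/v_p),$$

and let bars denote the values at $\overline w(\eta_j)$. On the sweep, $\overline\psi$ ranges over $[-A/2,A/2]$. Let $l_0\delta$ be a multiple of $\delta$ nearest to $\overline\psi$. By (13),

$$\overline g\le\overline y=\overline g\cosh(\overline\psi-l_0\delta)\le(1+\delta^2)\overline g.$$

$2^0$. *Points of the neighbourhood have nearly maximal $y$.* Let $x\in\mathcal N(L,\kappa)$ have $h$ in the sweep, and put $X=R(\overline y-y)/\overline g$. We claim that $X\le R\varrho$, and we may assume that $X>0$.

Move from $x$ to the midpoint of $x$ and the point $x^+$ of Lemma 4.2. An inequality with slacks $s$ at $x$ and $s^+$ at $x^+$ changes $F$ by

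$$\ln\frac{2s}{s+s^+}\le\frac{s-s^+}{s+s^+}\le1.$$

The $R$ copies of $y\ge0$ contribute at most $-X/4$. The upper bounds (20) contribute at most $3p$, and all other stages together at most $1$.

For the bound (21) with $|l-l_0|=i$, we have $s-s^+\le\overline y-y=X\delta^2\overline g$ and

$$s^+=\overline g\,\big[\cosh(\overline\psi-l\delta)-\cosh(\overline\psi-l_0\delta)\big]\ge\tfrac12\,i(i-1)\delta^2\overline g.$$

For $i\ge2$ its contribution is therefore at most $X/(i(i-1))$. We use this estimate for $i>\lceil\sqrt X\rceil$ and the estimate $1$ otherwise. The bounds (21) then contribute at most $4\sqrt X+3$ in total.

The remaining slacks do not decrease. The midpoint lies in the fiber of $x$, so $F$ drops by at most $\kappa$. Thus

$$X/4\le\kappa+3p+4+4\sqrt X\le\kappa+3p+36+X/8.$$

This gives $X\le312(\kappa+p)=R\varrho$, that is, $\overline y-y\le\varrho\,\overline g$.

$3^0$. *These points are close to a round cone.* Let $\zeta=\exp(l_0\delta)$. Both terms of $\overline y=\overline u_p/\zeta+\zeta\overline v_p$ are at least $\overline g/4$, and

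$$(\overline u_p-u_p)/\zeta+\zeta(\overline v_p-v_p)\le\overline y-y\le\varrho\,\overline g.$$

Hence $u_p/\overline u_p$ and $v_p/\overline v_p$ lie in $[1-4\varrho,1]$, and $|\psi-\overline\psi|\le4\varrho$. In particular, a multiple of $\delta$ nearest to $\psi$ occurs in (21), so $y\le(1+\delta^2)g$. Also $y\ge(1-\varrho)\overline g\ge(1-\varrho)g$. We conclude that

$$(1-\varrho)g\le y\le(1+\varrho)g.\tag{22}$$

$4^0$. *Steps are short.* Take two points of one step, both with $h$ in the sweep, and with values $g,\psi$ and $g',\psi'$. Consider their convex combination with weights $t/g$ and $t/g'$, where $t=(1/g+1/g')^{-1}$. At this point

$$u_p=\tfrac t2(e^\psi+e^{\psi'}),\qquad v_p=\tfrac t2(e^{-\psi}+e^{-\psi'}),\qquad2\sqrt{u_pv_p}=2t\cosh\frac{\psi-\psi'}2.$$

The right inequality in (22), applied at the two original points, gives $y\le2t(1+\varrho)$ at the combination. The left inequality, applied at the combination, then gives

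$$\cosh\frac{\psi-\psi'}2\le\frac{1+\varrho}{1-\varrho}\le1+3\varrho.$$

Thus $|\psi-\psi'|\le5\sqrt\varrho$. Within the sweep, $\overline\psi$ therefore varies along one step by at most $5\sqrt\varrho+8\varrho\le6\sqrt\varrho<A$.

It follows that at least $A/(6\sqrt\varrho)$ steps meet each sweep. No step covers a whole sweep, so each step meets at most two of our $k2^p$ sweeps. The number of steps is at least

$$\frac{k2^pA}{12\sqrt\varrho}=\frac{\ell}{960\sqrt\varrho},$$

which is the required bound. ∎

## 6 Application examples

1. *The long-step surface-following scheme.* Apply the scheme of Nesterov and Nemirovski (1998) to (1), with the barrier (2), a surface (3) and a starting point on it. A predictor stepsize $r$ is accepted when a dual bound $v(r)$ on the proximity is at most a tolerance $\overline\kappa$. In this setting their formula (28) expresses $v(r)$ as a positive combination of terms $-\ln(1-\delta_i^2)-\delta_i^2$, with $\delta_i$ affine in $r$. So $v$ is convex. Their tolerances ensure $v(0)\le\overline\kappa$, and hence the whole predictor segment lies in $\mathcal N(L,\overline\kappa)$. Its end, the corrected point and the start of the next predictor segment lie in one convex set of $\overline\kappa$-good points. A run of $I$ iterations thus gives a route with at most $2I$ steps.

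   Now fix $k$ and $\overline\kappa$, let $m$ be large, and let $Ck\ln m\le\ln(1/\varepsilon)\le\sqrt{mk}$. By Theorem 5.2, no choice of auxiliary vectors, directions or stepsizes improves on the order $\sqrt m\ln(1/\varepsilon)$ in the worst case.

2. *A growing number of parameters.* At the analytic center $[G:\widehat x]\le m$. For $k\ge3$, $\kappa=1$, $m\ge2Ck^2$ and the same range of $\varepsilon$, Theorems 3.1 and 5.2 give the worst-case order $\sqrt{m/k}\,\ln(1/\varepsilon)$. So $k$ well chosen parameters save a factor of order $\sqrt k$, and no more.

3. *Linearly many inequalities.* Let $n$ be large, $m=16n$, $3\le k\le\sqrt n$ and $\Lambda\ge8m^3$. By Theorems 3.2 and 5.1, the worst-case number of steps on the best surface is $2^{\Theta(n/k)}$.

4. *Polynomially many inequalities.* Again let $n$ be large and $\Lambda\ge8m^3$. For $m=4n^2$ and $k=\lfloor n/2\rfloor$, the number is $2^{\Theta(n)}$. For $m\ge n^3$ and $3\le k\le n-64$, it is $m^{\Theta(n-k)}$. In the latter range, a bound polynomial in $m$ and independent of the data holds exactly when the codimension $n-k$ stays bounded.

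By Lemma 2.1, the lower bounds in the last two examples hold for all self-concordant barriers and tolerances with $2(\vartheta+1)e^{\kappa+1}\le\Lambda$, even if the barrier changes from step to step.

We have not determined the wide-neighbourhood worst case when $m<8(n+k^2)$. Our lower bounds also concern surfaces inside the given polytope. They do not cover surfaces whose parameters shift the inequalities of $G$ themselves, such as that of Mizuno, Todd and Ye (1995).

## 7 Appendix. Proof of Lemma 4.1

(i) We use the construction of Guruswami and Kopparty (2016). Passing to a smaller subspace, we may assume that $Y$ has codimension exactly $r=k-1$; thus $N=r+2D$. Identify linear forms on $\mathbf R^N$ with real polynomials in $t$ of degree less than $N$. Let $R_j$ be the $D$-dimensional space of those divisible by $(t-j)^{N-D}$. Take a basis of $R_j$ as the rows of $\Pi_j$, scaled so that $|\Pi_jz|_\infty\le|z|_\infty$.

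Let $W$ be the $r$-dimensional space of forms vanishing on $Y$. Then $\Pi_jY=\mathbf R^D$ if and only if $W\cap R_j=\{0\}$. This holds for all $j$ if $r=0$. Otherwise, consider the Wronskian of a basis of $W$. It is a nonzero polynomial, determined by $W$ up to a constant factor. Choosing a basis with distinct degrees shows that its degree is at most $r(N-r)=2rD$.

If $W\cap R_j\ne\{0\}$, choose instead a basis containing a polynomial from $R_j$. This shows that the Wronskian vanishes at $t=j$ to order at least $N-D-(r-1)=D+1$. So fewer than $2r$ indices $j$ have $W\cap R_j\ne\{0\}$, and some $j\le2k$ satisfies $\Pi_jY=\mathbf R^D$.

Let $P_Y$ be the orthogonal projector onto $Y$. The maximum over $j$ of the $D$-th singular value of $\Pi_jP_Y$ is thus positive. It is continuous in $Y$, and the Grassmannian is compact, so it is bounded away from zero. This gives one $K$ for all $Y$.

(ii) Write a basis of $Y$ as the columns of a matrix, and choose a square submatrix of order $\dim Y$ with the largest absolute determinant. Let $I$ be its set of rows. Change the basis so that this submatrix becomes the identity. By Cramer's rule, the new basis vectors $\xi^i$, $i\in I$, satisfy $|\xi^i|_\infty\le1$.

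At most $k-1$ coordinates lie outside $I$, so at least $k$ of the $2k$ blocks are contained in $I$. For such a block, the vector $\xi=\sum_i\omega_i\xi^i$, with the sum over the block, satisfies (16) with $K=1$. ∎
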